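# Limits of Preemption Threshold Selection for the 3-Phase Task Model under Core-Priority Memory Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

When a preempted 3-phase task stays in the local memory of its core, that memory must hold the heaviest chain of nested preemptions. Preemption thresholds shorten these chains. On a single core, the best thresholds for given priorities are found greedily. On a multi-core platform, thresholds also shift the bus requests seen by other cores. Thilakasiri and Becker select them with a heuristic and report up to five times less memory than under fully preemptive scheduling.

In this paper, we ask what any selection algorithm can guarantee. We consider constrained-deadline sporadic tasks with a given mapping, given distinct priorities, and core-priority memory scheduling. For every fixed $\gamma\in(0,1)$ and $n$ tasks of unit footprint on two cores, it is strongly NP-hard to tell whether memory $n^\gamma$ suffices or memory $n-n^\gamma$ is necessary. The proof exhibits real deadline misses, so a more accurate analysis cannot remove the hardness. We also show that a slightly faster platform does remove it. For every fixed $\varepsilon>0$ and any number of cores, a polynomial-time algorithm finds thresholds that pass the test of Thilakasiri and Becker at speed $1+\varepsilon$ and need no more memory than any thresholds that pass it at speed 1.

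**Keywords:** 3-phase model, preemption thresholds, hardness of approximation, speed augmentation

## 1 Introduction

Phased execution makes multi-core platforms more predictable by separating computation from shared memory accesses [6, 15]. A 3-phase task loads its code and data into local memory, computes on the local copies, and writes back its results. With the keep-in-core preemption method, a preempted task continues to occupy the local memory. Every nested preemption therefore adds to the memory that the core needs.

Thilakasiri and Becker [18] use preemption thresholds to limit this nesting. They give response time analyses for two bus arbitration schemes and find core-priority arbitration to be the better one in their experiments. They also observe that the cores cannot be configured separately. The thresholds on one core determine its response times, and these enter the analysis of other cores as jitter. They handle this coupling with an adapted single-core heuristic, NPFTA, for which they give no guarantee on the resulting memory.

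The single-core problem has a simple optimal algorithm, so one may hope for an optimal or near-optimal replacement for the heuristic. We show that two cores and a bus already rule this out, unless P = NP. For example, it is NP-hard to tell whether thresholds can save 99% of the memory of fully preemptive scheduling or not even 1%.

For constrained deadlines, a given mapping, given distinct priorities, and core-priority arbitration, we make the following contributions:

- **A tight lower bound.** Whenever fully preemptive scheduling passes the test of [18], it needs at most $n$ times the optimal memory. Unless P = NP, no polynomial-time algorithm guarantees a factor $(1-\gamma)n$ for any fixed $\gamma>0$, whichever safe analysis it uses. This holds on two cores, with deadline-monotonic priorities and arbitrarily low utilization (Theorem 3 and Corollary 9).
- **Hardness without a memory limit.** It is strongly NP-hard to decide whether any thresholds meet all deadlines on two cores (Corollary 10).
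- **An approximation scheme in speed.** The least memory that the test of [18] permits at speed 1 can be attained in polynomial time at speed $1+\varepsilon$, for fixed $\varepsilon$ and any number of cores (Theorem 11). The time cannot also be polynomial in $1/\varepsilon$, unless P = NP.

## 2 Related Work

Preemption thresholds were analyzed by Wang and Saksena [16, 19], and Davis et al. [5] used non-preemption groups to reduce stack space. On one core with given priorities, the schedulable threshold assignments have a greatest element, which minimizes the stack and can be computed greedily [4, 13, 16]. Bril et al. [3] give an optimal assignment algorithm that includes cache-related preemption delays. Our approximation scheme uses the greedy method of these works as a subroutine.

For multiprocessors, Gai et al. [12] combine threshold assignment with simulated annealing over task allocations. Finding a schedulable allocation is hard in its own right [8]. Exact fixed-priority analysis is also NP-hard on one core [9], although it takes only pseudo-polynomial time for constrained deadlines. Neither difficulty is present in our reduction. The allocation is given, all numbers are polynomially bounded, and a valid threshold assignment is known in advance.

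Schwäricke et al. [17] analyze core-priority memory scheduling and model delayed remote memory phases as jitter. The closest work is [18], which extends this approach to preemption thresholds. We are not aware of an earlier hardness result or approximation guarantee for selecting thresholds in this setting.

Speed augmentation has been used to approximate fixed-priority analysis [11] and partitioning [7]. Rounding the states of a dynamic program is also a standard technique [14]. We combine these ideas with a structural property of response times under thresholds (Lemma 12).

## 3 System Model

We use the core-priority model of [18]. The platform has cores $\pi_1,\dots,\pi_m$, listed in strictly decreasing order of memory access priority. Each core has a private local memory, and all cores share one bus.

### 3.1 Application Model

There are $n$ sporadic tasks. Task $\tau_i$ has a minimum inter-arrival time $T_i$, a relative deadline $D_i\le T_i$, a memory footprint $M_i$, and a nominal priority $P_i$. Its read, execution, and write phases take $C_i^r$, $C_i^e$, and $C_i^w$ time units. All parameters are positive integers. We write $C_i=C_i^r+C_i^e+C_i^w$ and $C_i^{mem}=C_i^r+C_i^w$.

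The mapping and the priorities are part of the input, and every core holds at least one task. Priorities on a core are distinct, and larger values mean higher priority. An *assignment* $\theta$ gives each task a threshold $\theta_i\ge P_i$ from the priority levels of its core. The *fully preemptive* assignment is $\theta_i=P_i$.

### 3.2 Execution Model

The current priority of a job is $P_i$ before it starts and $\theta_i$ afterwards. Outside memory phases, a core selects the pending job of highest current priority, and a started job wins a tie. A job released at time $t$ takes part in the decision at $t$.

A memory phase cannot be preempted by a job on the same core. It is suspended while a core of higher memory priority uses the bus, and its own core then *stalls*.

An assignment is *schedulable* if no legal release pattern causes a deadline miss. Running at *speed* $\sigma$ divides all phase lengths by $\sigma$. We use the equivalent view in which all $T_i$ and $D_i$ are multiplied by $\sigma$.

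A *preemption chain* is a sequence of tasks on one core in which each task's priority exceeds its predecessor's threshold. As in [18], the memory requirement $\mathrm{Mem}(\theta)$ is the largest total footprint of a chain. It is the weight of a heaviest path in an acyclic graph, so it is computable in polynomial time.

## 4 Background on the Response Time Analysis

This section restates the core-priority analysis of [18, Section 6], which we call *the test*. The test computes a response time bound $R_i$ for each task, one core after another. The inter-core interference on $\pi_l$ is

$$I_l(t)=\sum_{r<l}\ \sum_{\tau_u\text{ on }\pi_r}\left\lceil\frac{t+R_u-C_u}{T_u}\right\rceil C_u^{mem}.\tag{1}$$

Consider $\tau_i$ on $\pi_l$. A local task $\tau_j$ of lower priority blocks it for $C_j$ if $\theta_j\ge P_i$, and for $\max(C_j^r,C_j^w)$ otherwise. Let $B_i$ be the largest such value, or 0 if there is none. With sums over local tasks, define

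$$\Phi_k(s,f)=B_i+kC_i+\sum_{P_i<P_j\le\theta_i}\left\lceil\frac{s}{T_j}\right\rceil C_j+\sum_{P_j>\theta_i}\left\lceil\frac{f}{T_j}\right\rceil C_j+I_l(f).\tag{2}$$

An argument $s^+$ denotes the limit from the right, which replaces $\lceil\cdot\rceil$ by $\lfloor\cdot\rfloor+1$. The test has three steps.

1. The active period $L_i$ is the least positive solution of $L=\Phi_{\lceil L/T_i\rceil}(L,L)$.
2. For $k=1,\dots,\lceil L_i/T_i\rceil$, the start time $s_{i,k}$ is the least solution $s\ge0$ of $s=\Phi_{k-1}(s^+,s^+)$. The end time $f_{i,k}$ is the least solution $f>s_{i,k}$ of $f=\Phi_k(s_{i,k}^+,f)$.
3. The bound is $R_i=\max_k\big(f_{i,k}-(k-1)T_i\big)$, or $\infty$ if a solution does not exist.

The end time equation is that of [18] with the start time equation substituted into it. An assignment is *accepted* if $R_i\le D_i$ for all tasks, and accepted assignments are schedulable [18]. We write $\mathrm{OPT}$ for the least memory requirement of an accepted assignment.

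It is convenient to work with inequalities instead of fixed points.

**Definition 1.** A *certificate* for $\tau_i$ and a target $d$ consists of a number $L>0$ and pairs $0<s_k\le f_k$, for $k=1,\dots,\lceil L/T_i\rceil$, such that

$$\Phi_{\lceil L/T_i\rceil}(L,L)\le L,\tag{3}$$

$$\Phi_{k-1}(s_k,s_k)<s_k,\qquad \Phi_k(s_k,f_k)\le f_k\le d+(k-1)T_i.\tag{4}$$

**Lemma 2.** *At any speed, a certificate implies $R_i\le d$, and (3) alone implies $R_i\le L$. Conversely, if $R_i\le d$ at speed 1, there is a certificate whose numbers are all at least $1/2$.*

*Proof.* Each recurrence is given by a non-decreasing step function. Iteration from below therefore reaches a solution no later than any point at which the function is at most its argument. Hence (3) gives $L_i\le L$.

The number $s=\Phi_{k-1}(s_k,s_k)<s_k$ satisfies $\Phi_{k-1}(s^+,s^+)\le s$, so $s_{i,k}<s_k$. Then $\Phi_k(s_{i,k}^+,f_k)\le f_k$, so $f_{i,k}\le f_k$ and $R_i\le d$. Given only (3), the choice $s_k=f_k=L$ is a certificate for the target $L$.

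For the converse, take $L=L_i$, $s_k=s_{i,k}+1/2$, and $f_k=f_{i,k}$. This works because all quantities computed by the test are integers. $\square$

## 5 Lower Bound for Selecting Preemption Thresholds

**Theorem 3.** *Fix $\gamma\in(0,1)$. For task sets with $n$ tasks on two cores, it is NP-hard to distinguish between the following cases:*

- *(a) Some accepted assignment has no chain of more than $n^\gamma$ tasks.*
- *(b) Every schedulable assignment has a chain of at least $n-n^\gamma$ tasks.*

*This holds even if the priorities are deadline-monotonic, the total utilization is at most $\gamma$, all parameters are polynomially bounded in $n$, and the fully preemptive assignment is accepted. Case (b) can be required at every speed in $[1,\,1+1/\max_iT_i]$.*

We use a consequence of the PCP theorem [1, 2, 10]. Given a graph $G$ and a positive integer $\kappa$, it is NP-hard to distinguish whether $G$ has an independent set of size $\kappa$ or all its independent sets have size less than $\kappa/2$.

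In the reduction, each vertex has a *switch* task on $\pi_1$. A high threshold makes the switch finish early but makes some *sensor* tasks finish late. A low threshold does the opposite. A late task can place two write phases into a window of a particular length, in which an early task places only one.

The tasks on $\pi_2$ measure the bus traffic in these windows. Their deadlines forbid two adjacent high switches. If too few switches are high, the deadlines also force a long preemption chain.

### 5.1 Constructing the Task Set

Let $G$ have vertices $1,\dots,N$ and $e\ge1$ edges, where $N\ge2$ and $\kappa\le N$. Set $Q=2e+2$ and number the edges $e+2,\dots,Q-1$. The chain length $n_c\ge1$ is chosen later. Define

$$X=6QN,\qquad w=X+5,\qquad w'=(N+1)w,\qquad \Lambda=\kappa w,$$

$$\delta=N(w+4)+2e(w'+2)+1,\qquad \beta_i=(N+2-i)\delta,\qquad Y=2e(w'+2)+\sum_{i=1}^N\beta_i,$$

$$H=32(Y+n_c\Lambda),\qquad p=NH,\qquad \Delta=(N+2)p,\qquad T_\infty=2NQ\Delta.$$

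**Core $\pi_1$.** A task $h$ has the highest priority and is followed by *groups* $1,\dots,N$. In decreasing priority, group $i$ contains a filler $g_i$, one sensor $a_{i,q}$ for each edge $q$ incident to $i$, and the switch $b_i$.

| Task | $(C^r,C^e,C^w)$ | $D$ | $T$ |
|---|---|---|---|
| $h$ | $(1,\ H-2,\ 1)$ | $p$ | $p$ |
| $g_i$ | $(1,\ p-H-\beta_i+w+2,\ 1)$ | $(i+1)p$ | $T_\infty$ |
| $a_{i,q}$ | $(1,\ 1,\ w')$ | $(i+1)p$ | $q\Delta+ip+H/2$ |
| $b_i$ | $(1,\ \beta_i-w-1,\ w)$ | $(i+1)p$ | $Q\Delta+ip+H/2$ |

Sensors and switches are called *heavy*. Their lengths sum to $Y$. Sensor $a_{i,q}$ has *label* $q$, and every switch has label $Q$. Let $A_q$ be the sum of the write times of all heavy tasks, counting those with label less than $q$ twice. Set

$$D_0=Q\Delta+A_Q+Nw+X+1.$$

**Core $\pi_2$.** In decreasing priority, this core holds the *probes* $v_1,\dots,v_Q$ and the *chain tasks* $c_1,\dots,c_{n_c}$.

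| Task | $(C^r,C^e,C^w)$ | $D$ | $T$ |
|---|---|---|---|
| $v_{q-1}$, for $2\le q<Q$ | $(\Delta-2,\ 1,\ 1)$ | $q\Delta+A_q+w'+X$ | $T_\infty$ |
| $v_{Q-1}$ and $v_Q$ | $(\Delta-2,\ 1,\ 1)$ | $D_0$ | $T_\infty$ |
| $c_j$ | $(1,\ \Lambda-2,\ 1)$ | $D_0+j\Lambda$ | $T_\infty$ |

We have $A_q\le2Y$, and each of $w'+X$, $Nw+X+1$, and $2Q+1$ is at most $Y$. Every deadline on $\pi_2$ therefore exceeds its leading term $q\Delta$ or $Q\Delta$ by at most

$$3Y+n_c\Lambda<H/8.\tag{5}$$

It follows that the priorities are deadline-monotonic on both cores. The utilization of $h$ is $1/N$. That of the heavy tasks is at most $Y/\Delta\le1/N$, and that of the remaining tasks is at most $2Q\Delta/T_\infty=1/N$. The total is at most $3/N$.

### 5.2 Bounding the Response Times

For a vertex set $U$, let $\theta^U$ give the threshold $P_h$ to each $b_i$ with $i\in U$, and leave all other tasks fully preemptive. The *early* tasks are the switches $b_i$ with $i\in U$ and the sensors $a_{i,q}$ with $i\notin U$.

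**Lemma 4.** *Under $\theta^U$, we have $R_h\le p$, and $R_u\le ip+2H\le D_u$ for every task $u$ of group $i$. If $u$ is early, then $R_u\le ip+H/8$.*

*Proof.* All blocking terms on $\pi_1$ are at most $\beta_1$, and $\beta_1+\delta\le H$. Thus $L=p$ satisfies (3) for $h$.

Up to time $(N+1)p$, every task other than $h$ is counted once in (2). The tasks of groups $1,\dots,i$ have total length at most $i(p-H)+\delta-1$. For a task of group $i$ and $L=ip+2H\le(i+1)p$, the left side of (3) is at most

$$\beta_1+i(p-H)+\delta+(i+1)H\le L.$$

An early task of group $i$ is blocked only by a memory phase, whose length is at most $\delta$, or by a switch of a later group. Its blocking is therefore at most $\beta_i-\delta$. This blocking, the work of groups $1,\dots,i$ without $b_i$, and $i$ jobs of $h$ add up to at most

$$(\beta_i-\delta)+\big(i(p-H)+\delta-1-\beta_i\big)+iH=ip-1.$$

For an early sensor, $L=ip$ thus satisfies (3). For an early switch, no priority exceeds its threshold, so $L=ip+2H$, $s_1=ip$, and $f_1=ip+\beta_i$ form a certificate. Since $\beta_i\le H/8$, Lemma 2 completes the proof. $\square$

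**Lemma 5.** *If $U$ is independent, then $\theta^U$ is accepted. If also $|U|\ge\kappa$, it remains accepted when all chain tasks receive the threshold $P_{c_1}$.*

*Proof.* Let $2\le q\le Q$ and $0<t\le q\Delta+H/8$. We first bound $I_2(t)$.

A heavy task $u$ of group $i$ has $t+R_u<(q+1)\Delta+ip$. Every label is at least $Q/2+1$, so (1) counts $u$ at most twice. It counts $u$ once if its label exceeds $q$. It also counts $u$ once if $u$ is early and has label $q$, because then $t+R_u\le q\Delta+ip+H/4\le T_u$.

Task $h$ is counted at most $Q(N+2)+2$ times, and each filler once. All memory phases other than heavy writes therefore contribute at most

$$2\big(Q(N+2)+2\big)+2N+2(N+2e)=2QN+6Q+4N\le X.$$

Since $U$ is independent, at most one sensor of each edge is not early. Consequently,

$$I_2(t)\le\begin{cases}A_q+X+w' & \text{if } q<Q,\\ A_Q+X+(N-|U|)w & \text{if } q=Q.\end{cases}\tag{6}$$

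Now let $L$ be the deadline of a task on $\pi_2$. By (5), the bound (6) applies at $L$. The local terms in (3), including blocking, are at most $q\Delta$ for $v_{q-1}$ and at most $Q\Delta+1$ for $v_Q$. For $c_j$, they equal $Q\Delta+j\Lambda+B_{c_j}$. Here $B_{c_j}\le1$ under $\theta^U$, and $B_{c_j}\le\Lambda\le|U|w$ in the second case of the lemma. Adding (6) gives at most $L$ in every case. $\square$

Taking $U=\emptyset$ shows that the fully preemptive assignment is accepted.

### 5.3 Constructing Deadline Misses

We now consider actual schedules. Fix an arbitrary assignment $\theta$ and define

$$U=\{i:\theta_{b_i}\ge P_{g_i}\}.$$

A set $\mathcal H$ of heavy tasks is *holdable* if it has at most one task from each group, where that task is a sensor if $i\in U$ and the switch if $i\notin U$. The first step shows that all tasks of such a set can be late at the same time. Recall that $\pi_1$ never waits for the bus.

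**Lemma 6.** *For every holdable $\mathcal H$, there is a release pattern on $\pi_1$ before time 0 with the following properties:*

1. *The jobs pending at time 0 are one job of each task in $\mathcal H$. None has begun its write phase, and the job from group $i$ was released by time $-H-ip-1$.*
2. *Task $h$ runs during $[-H,0)$, and its releases are at least $p+1$ apart.*
3. *Every other task is released at most once, and no sensor outside $\mathcal H$ is released.*

*Proof.* We use consecutive *frames* $N,N-1,\dots,1$, the last of which ends at $-H$. Frame $i$ has length $p+3$ if $b_i\in\mathcal H$. Otherwise, it has length $p+w+4=C_h+C_{g_i}+C_{b_i}$.

Release $b_i$ at the start of frame $i$. Two units later, release $h$, $g_i$, and the sensor of group $i$ in $\mathcal H$, if there is one. Release $h$ once more at $-H$.

We maintain the following invariant at the start of frame $i$. The core is not inside a memory phase, and the only jobs left from earlier frames belong to $\mathcal H$. The job left from group $j>i$ has current priority below $P_{g_j}$, and hence below that of every job of frame $i$. Thus $b_i$ starts immediately. There are three cases.

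- **Group $i$ has no task in $\mathcal H$.** The jobs of $b_i$, $h$, and $g_i$ fill the frame exactly, whatever their thresholds are.
- **A sensor of group $i$ is in $\mathcal H$.** Since $\theta_{b_i}\ge P_{g_i}$, the same three jobs take precedence over the sensor. They fill the frame, and the sensor does not start.
- **The switch $b_i$ is in $\mathcal H$.** Since $\theta_{b_i}<P_{g_i}$, both $h$ and $g_i$ run to completion before $b_i$ resumes. At the end of the frame, $b_i$ has $w+1$ units left and is still in its execution phase.

Each case preserves the invariant, so the final job of $h$ starts at $-H$. A job left from frame $i$ was released by $-H-i(p+3)+2\le-H-ip-1$. The spacing of the releases of $h$ follows from the frame lengths. $\square$

Fix $q\in\{e+2,\dots,Q\}$ and a holdable set $\mathcal H$ whose tasks all have label $q$. We extend the pattern as follows:

- At time 0, release every sensor outside $\mathcal H$.
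- At time $t_q=q\Delta-H/2$, release every task of $\mathcal H$ and every sensor with label less than $q$.

Consecutive releases of a heavy task $u$ are then at least $T_u+1$ apart. For $u\in\mathcal H$, this follows from Lemma 6. For a sensor with smaller label, it follows from $T_u+1\le(q-1)\Delta+Np+H/2+1\le t_q$.

From time 0 on, all work of $\pi_1$ lies in the two *bursts* $[0,Y]$ and $[t_q,t_q+Y]$. The second step shows that all bus traffic in these bursts delays $\pi_2$.

**Lemma 7.** *On $\pi_2$, release at most one job at $-H/8-1$ and further jobs at $-H/8$. Suppose that no task is released twice and that exactly $q$ probes are released. Then $\pi_2$ is inside the read phase of a probe throughout both bursts.*

*Proof.* Let $x$ lie in a burst, and let $\rho(x)$ be the total service given to probe reads by time $x$. Then

$$\rho(x)\le x+H/8+1\le q\Delta-H/4<q(\Delta-2),$$

so $\pi_2$ has pending work throughout $[-H/8,x]$. In this interval, other phases take at most $2Q+n_c\Lambda$ time, and stalls take at most $2Y+1$. By (5), their sum is less than $H/8$. Hence $\rho(x)>x$.

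In the first burst, this gives $0<\rho(x)<\Delta-2$. In the second, it gives $(q-1)(\Delta-2)<\rho(x)<q(\Delta-2)$. In both cases, some probe read has begun and has not ended, and such a read cannot be preempted locally. $\square$

**Lemma 8.** *Suppose that $\theta$ is schedulable at some speed in $[1,1+1/T_\infty]$. Then $U$ is independent. If also $2|U|<\kappa$, then $c_{n_c},\dots,c_1$ is a preemption chain.*

*Proof.* Our patterns separate the releases of each task $u$ by at least $T_u+1$. They remain legal at the stated speeds, where periods and deadlines grow by at most 1. It therefore suffices to exceed an original deadline by 2.

Suppose that an edge $q$ has both endpoints in $U$. Let $\mathcal H$ consist of its two sensors. The writes in the bursts total $A_q-Nw+2w'$. Release $v_Q$ at $-H/8-1$, when the bus is free, and release $v_1,\dots,v_{q-1}$ at $-H/8$.

Before $v_{q-1}$ finishes, the core must complete the remaining $\Delta-3$ units of the read of $v_Q$ and all of $v_1,\dots,v_{q-1}$. By Lemma 7, it also stalls during every write in the bursts. The response time of $v_{q-1}$ is therefore at least

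$$q\Delta-3+A_q-Nw+2w'=D_{v_{q-1}}+w-X-3=D_{v_{q-1}}+2.$$

This is a contradiction, so $U$ is independent.

Next, suppose that $2|U|<\kappa$ and $\theta_{c_{j+1}}\ge P_{c_j}$ for some $j$. Take $q=Q$ and $\mathcal H=\{b_i:i\notin U\}$. The writes in the bursts total

$$A_Q-Nw+2(N-|U|)w\ \ge\ A_Q+Nw-\Lambda+w.\tag{7}$$

Release $c_{j+1}$ at $-H/8-1$, and release all probes and $c_1,\dots,c_j$ at $-H/8$. The job of $c_j$ cannot start until all the others have finished, including that of $c_{j+1}$. By Lemma 7 and (7), its response time is at least

$$(\Lambda-1)+Q\Delta+j\Lambda+(A_Q+Nw-\Lambda+w)=D_{c_j}+3.$$

This is again a contradiction. Hence $\theta_{c_{j+1}}<P_{c_j}$ for all $j$. $\square$

### 5.4 Bounding the Memory Requirement

*Proof of Theorem 3.* We may assume $N\ge3/\gamma$, since smaller graphs can be solved directly. There are $n_0=1+2N+2e+Q$ tasks other than the chain tasks. Choose $n_c=n_0^{\lceil1/\gamma\rceil}$, so that $n_0\le n^\gamma$. All parameters are polynomial in $N$. The other side conditions were shown in Section 5.1 and after Lemma 5.

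If $G$ has an independent set of size $\kappa$, Lemma 5 gives an accepted assignment in which no chain contains two chain tasks. Every chain then has at most $n_0$ tasks, which is case (a).

If all independent sets have size less than $\kappa/2$, Lemma 8 forces a chain of $n_c\ge n-n^\gamma$ tasks, which is case (b). $\square$

**Corollary 9.** *Consider two-core task sets for which the fully preemptive assignment is accepted. That assignment needs at most $n\cdot\mathrm{OPT}$ memory. Unless P = NP, for no fixed $\gamma\in(0,1)$ can a polynomial-time algorithm always return a schedulable assignment that needs at most $(1-\gamma)n\cdot\mathrm{OPT}$. With unit footprints, the same holds for $n^{1-\gamma}\cdot\mathrm{OPT}$.*

*Proof.* The upper bound follows from $\mathrm{OPT}\ge\max_iM_i$.

For the lower bound, use Theorem 3 with $\gamma/2$. With unit footprints, the ratio between the two cases is at least $n^{1-\gamma/2}-1$, which exceeds $n^{1-\gamma}$ for large $n$.

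For general footprints, give each chain task footprint $nn_0$ and every other task footprint 1. Case (a) then needs at most $(n+1)n_0$ memory, and case (b) needs at least $n_cnn_0$. The ratio is $(1-o(1))n$.

In both settings, computing the memory requirement of the returned assignment would distinguish the two cases. $\square$

**Corollary 10.** *On two cores with unlimited local memory, it is strongly NP-hard to distinguish task sets that have an accepted assignment from task sets that have no schedulable assignment.*

*Proof.* Take $n_c=1$ and lower the deadline of $c_1$ to $D_0$. If $U$ is independent and $|U|\ge\kappa$, then $\theta^U$ is still accepted. Indeed, $c_1$ is not blocked, and (6) gives $Q\Delta+\Lambda+I_2(D_0)\le D_0$.

Now suppose that all independent sets have size less than $\kappa/2$. The first part of the proof of Lemma 8 shows that a schedulable assignment has $2|U|<\kappa$. Use the second pattern of that proof with $j=1$ and without the blocking job. By (7), the response time of $c_1$ is at least $Q\Delta+A_Q+Nw+w>D_0$. $\square$

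### 5.5 Discussion

The construction shows where the single-core theory fails. For adjacent vertices $i$ and $j$, both $\theta^{\{i\}}$ and $\theta^{\{j\}}$ are accepted, but no assignment that dominates both is schedulable. A greatest schedulable assignment therefore need not exist.

Case (a) is certified by the existing test, whereas case (b) concerns real schedules. The results thus carry over to every safe analysis that dominates the test, including an exact one. They also carry over to the more conservative test with jitter $R_u$ in place of $R_u-C_u$, since the proof of Lemma 5 does not use the subtraction.

## 6 Selecting Preemption Thresholds with Speed Augmentation

The deadline misses in Section 5 have small margins. This section shows that small margins are essential to the hardness.

**Theorem 11.** *Let $0<\varepsilon\le1/2$, and consider a task set on any number of cores that has an accepted assignment at speed 1. An assignment $\theta$ that is accepted at speed $1+\varepsilon$ and has $\mathrm{Mem}(\theta)\le\mathrm{OPT}$ can be computed in time $(n/\varepsilon)^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$ times a polynomial in the input length. Here $\mathrm{OPT}$ refers to speed 1.*

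After rescaling $\varepsilon$, it suffices to obtain speed $\sigma=1+13\varepsilon$ for rational $\varepsilon\le1/6$. Fix an optimal accepted assignment $\theta^*$, with bounds $R_u^*$ and interference functions $I_l^*$. The *grid* is the set of integer powers of $1+\varepsilon$. Let $\mu_l$ be the sum of $C_u^{mem}$ over all tasks on $\pi_1,\dots,\pi_l$, with $\mu_0=0$.

The algorithm guesses a response time target for every task. Once the targets are fixed, each core can be solved greedily. A dynamic program combines the guesses across the cores.

### 6.1 Bounding the Number of Targets

Guessing the targets independently would take exponential time. However, the response time bounds are almost sorted by priority.

**Lemma 12.** *For every accepted assignment, every core, and every $x$, the tasks of that core with $R_u\le x$ consist of a prefix of the decreasing priority order and at most one further task.*

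*Proof.* Let $\tau_i$ be the highest-priority task with $R_i>x$, and let $\tau_j$ be a lower-priority task that attains $B_i$. If either does not exist, the claim is immediate. We show that $R_k>x$ for every other task $\tau_k$ below $\tau_i$.

If $P_j>P_k$, the start time equation of $\tau_k$ includes $C_j\ge B_i$ as interference. If $P_j<P_k$, then $\tau_j$ blocks $\tau_k$ at least as long as it blocks $\tau_i$, so $B_k\ge B_i$. In both cases, that equation also includes the remote interference and the interference of $\tau_i$ and all tasks above it.

Hence $L=s_{k,1}$ satisfies (3) for $\tau_i$. Lemma 2 gives $x<R_i\le s_{k,1}<R_k$. $\square$

The *levels* of core $\pi_r$ are the grid points in $[\varepsilon\mu_r,\ (1+\varepsilon)\mu_r/\varepsilon^2]$. There are $O(\varepsilon^{-1}\log\varepsilon^{-1})$ levels.

For each level, choose a set of tasks of the form in Lemma 12. Let $x_u$ be the minimum of $D_u$ and all levels whose set contains $\tau_u$. The target of $\tau_u$ is

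$$d_u=(1+5\varepsilon)x_u\le\sigma D_u.$$

Let $\mathcal F_r$ be the family of all target vectors obtained in this way that satisfy $d_u\ge C_u$ for all $u$. Each level offers at most $(n+1)^2$ choices, so $|\mathcal F_r|\le(n+1)^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$.

By Lemma 12, one member of $\mathcal F_r$ results from choosing $\{\tau_u:R_u^*\le x\}$ at each level $x$. We call its entries the *reference targets*. They satisfy $d_u\ge(1+5\varepsilon)R_u^*$.

### 6.2 Bounding Inter-Core Interference

Given targets for $\pi_r$ and a grid point $t$, define $z_r(t)$ as follows, with sums over the tasks on $\pi_r$.

- If $\mu_r\le\varepsilon t$, let $z_r(t)=\sum_u\big(\lceil t/(\sigma T_u)\rceil+1\big)C_u^{mem}$. This value does not depend on the targets.
- Otherwise, let $z_r(t)$ be $\sum_u\lceil(t+d_u-C_u)/(\sigma T_u)\rceil\,C_u^{mem}$, rounded up to a multiple of $\varepsilon t/m$.

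Set $Z_l=\sum_{r<l}z_r$.

A *grid certificate* for $\tau_i$ on $\pi_l$ is a certificate for the target $d_i$ with periods $\sigma T_j$ and with $Z_l$ in place of $I_l$. All its numbers must be grid points of size at least $1/2$, and it must have $L\le3T_i/\varepsilon$. It involves $O(1/\varepsilon)$ jobs, whose pairs $(s_k,f_k)$ can be searched separately. Its existence can thus be decided in time polynomial in $1/\varepsilon$ and the input length.

The thresholds of a core *pass* if all its tasks have grid certificates.

**Lemma 13.** *If all cores pass for some targets from $\mathcal F_1,\dots,\mathcal F_m$, the assignment is accepted at speed $\sigma$. For the reference targets, $\theta^*$ passes on all cores.*

*Proof.* For the first claim, use induction over the cores at speed $\sigma$. If $R_u\le d_u\le\sigma T_u$ on all earlier cores, then $I_l\le Z_l$ on the grid. A grid certificate is then an ordinary certificate, and Lemma 2 gives $R_i\le d_i\le\sigma D_i$.

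For the second claim, consider $\tau_i$ on $\pi_l$. Take a certificate for the target $R_i^*$ at speed 1 from Lemma 2. Each of its numbers $t$ satisfies $t\ge I_l^*(t)\ge\mu_{l-1}$. Replace $t$ by the least grid point $\hat t\ge(1+3\varepsilon)t$. Since $\varepsilon\le1/6$,

$$\hat t\le(1+5\varepsilon)t\qquad\text{and}\qquad t+2\varepsilon\hat t\le\hat t.\tag{8}$$

We claim that

$$Z_l(\hat t)\le I_l^*(t)+2\varepsilon\hat t.\tag{9}$$

Consider $\tau_u$ on $\pi_r$ with $r<l$, and let $\nu=\lceil(t+R_u^*-C_u)/T_u\rceil$ be its count in $I_l^*(t)$. Both $t$ and $T_u$ are at most $\nu T_u$. There are three cases for its count in $z_r(\hat t)$.

1. **$\mu_r\le\varepsilon\hat t$.** The count is at most $\nu+1$. The cores in this case form a prefix of the core order, so their total excess is at most $\varepsilon\hat t$.
2. **$\mu_r>\varepsilon\hat t$, and $R_u^*$ exceeds all levels.** Then $T_u\ge R_u^*>\mu_r/\varepsilon^2>\hat t/\varepsilon$. Thus $\hat t+d_u\le(1+6\varepsilon)T_u$, and the count is 1.
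3. **$\mu_r>\varepsilon\hat t$, and some level is at least $R_u^*$.** Then $x_u\le(1+\varepsilon)\max(R_u^*,\varepsilon\mu_r)\le R_u^*+\varepsilon T_u+2\varepsilon t$. Also, $d_u\le x_u+5\varepsilon T_u$. The count is at most $\nu$, because
$$\hat t+d_u-C_u\le(t+R_u^*-C_u)+7\varepsilon t+6\varepsilon T_u\le\sigma\nu T_u.$$

Rounding adds at most $\varepsilon\hat t$ over all cores, which proves (9).

Local counts do not grow, since $\lceil\hat t/(\sigma T_j)\rceil\le\lceil t/T_j\rceil$. By (8) and (9), all inequalities on $\Phi$ in (3) and (4) are preserved, including the strict ones. The targets are met because

$$\hat f_k\le(1+5\varepsilon)\big(R_i^*+(k-1)T_i\big)\le d_i+(k-1)\sigma T_i.$$

It remains to enforce the bound on $L$. If $\hat L>3T_i/\varepsilon$, replace it by a grid point $L'\in[2T_i/\varepsilon,\,3T_i/\varepsilon]$ and discard the pairs that are no longer needed. Two facts about the original certificate show that (3) still holds.

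- By (3), the local utilization at priority $P_i$ and above, plus the bus utilization of the earlier cores, is at most 1.
- By (4) for $k=1$, we have $B_i+\sum_{P_j\ge P_i}C_j+\mu_{l-1}\le T_i$.

At $L'$, each local count is at most $L'/(\sigma T_j)+1$, and each remote count is at most $L'/(\sigma T_u)+2$. The left side of (3) is therefore at most

$$2T_i+L'/\sigma+\varepsilon L'\le(1/\sigma+2\varepsilon)L'\le L'.\qquad\square$$

### 6.3 Selecting the Thresholds on One Core

Once $Z_l$ and the targets are fixed, the known single-core argument applies [3, 4, 13, 16]. We include it for completeness.

**Lemma 14.** *Fix $Z_l$ and the targets of $\pi_l$. With $O(n^2)$ searches for grid certificates, one can either determine that no thresholds pass on $\pi_l$, or find passing thresholds of least memory requirement.*

*Proof.* Write $\mathrm{ok}_i(B,\vartheta)$ if $\tau_i$ has a grid certificate with blocking $B$ and threshold $\vartheta$. Since $s_k\le f_k$, this property is preserved when $B$ decreases or $\vartheta$ increases.

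Process the tasks in decreasing priority. Give $\tau_i$ the largest threshold $\theta_i\ge P_i$ such that $\mathrm{ok}_j(C_i,\theta_j)$ holds whenever $P_i<P_j\le\theta_i$. Finally, check whether the result passes.

Suppose that some $\theta'$ passes, with blocking terms $B_j'$. We show $\theta_i\ge\theta_i'$ by induction. If $P_i<P_j\le\theta_i'$, then $C_i\le B_j'$ and $\theta_j\ge\theta_j'$. Hence $\mathrm{ok}_j(C_i,\theta_j)$ holds, and $\theta_i'$ is an admissible choice.

Under $\theta$, the blocking of $\tau_j$ is either a value $C_i$ that was checked explicitly, or is at most $B_j'$. Thus $\theta$ passes. Raising thresholds creates no new chain, so $\theta$ needs no more memory than $\theta'$. $\square$

### 6.4 Combining the Cores

A *partial solution* for $\pi_1,\dots,\pi_l$ consists of targets and passing thresholds for these cores. Its *signature* is the list of values of $Z_{l+1}$ at the grid points in $[\mu_l,\mu_l/\varepsilon)$.

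**Algorithm 1.** Start with the empty partial solution. For $l=1,\dots,m$:

1. Combine each stored partial solution with each target vector in $\mathcal F_l$.
2. Select the thresholds of $\pi_l$ by Lemma 14. Discard the combination if none pass.
3. For each signature, store one partial solution of least memory requirement.

Return a stored complete solution of least memory requirement.

*Proof of Theorem 11.* At grid points $t\ge\mu_l/\varepsilon$, the value $Z_{l+1}(t)$ does not depend on the targets. A point $t<\mu_l$ cannot occur in a grid certificate on a later core, because the interference there is at least $\mu_l$. Two partial solutions with the same signature therefore have the same passing extensions.

The memory requirement is a maximum over the cores, so Step 3 does not increase the best attainable value. Neither does Step 2, by Lemma 14 and because later cores depend only on the targets. By Lemma 13, the algorithm returns an assignment that is accepted at speed $\sigma$ and needs at most $\mathrm{Mem}(\theta^*)$ memory.

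For the running time, consider a grid point $t\in[\mu_l,\mu_l/\varepsilon)$. The value $Z_{l+1}(t)$ is a fixed amount plus a multiple of $\varepsilon t/m$. Since $0\le d_u-C_u\le\sigma T_u$, the choice of targets changes each count by at most 1. The value thus varies by at most $\mu_l+\varepsilon t\le2t$ and has at most $2m/\varepsilon+1$ possibilities.

There are $O(\varepsilon^{-1}\log\varepsilon^{-1})$ such points, and $m\le n$. Together with the bound on $|\mathcal F_l|$, this gives the stated time. $\square$

### 6.5 Discussion

Unless P = NP, Theorem 11 cannot be improved to a running time that is polynomial in both the input length and $1/\varepsilon$. With $\varepsilon=1/T_\infty$, such an algorithm would distinguish the two cases of Theorem 3.

The benchmark in Theorem 11 is the best accepted assignment. The scheme removes the loss caused by threshold selection, but it inherits any pessimism of the test. Its exponent is large, and we have not evaluated it experimentally.

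## 7 Conclusions and Future Work

This paper determines how well preemption thresholds can be selected for partitioned constrained-deadline 3-phase tasks under core-priority memory scheduling. Unless P = NP, no polynomial-time algorithm improves on the worst-case memory ratio of fully preemptive scheduling by a constant factor, even on two cores and regardless of the safe analysis it uses. With any fixed increase in speed, the least memory permitted by the existing test at the original speed becomes attainable in polynomial time.

The reduction uses long read phases and deadlines shorter than periods, so it does not contradict the good results reported in [18] for generated workloads. It remains open whether the same hardness holds for implicit deadlines with rate-monotonic priorities, or under task-priority memory scheduling.
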